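# Nearest Points of Cubic, Quartic and Analytic Hypersurfaces in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this paper is to determine how far regularity of a nonconvex set can guarantee nearest points when the norm lacks the Kadec–Klee property. In every real reflexive Banach space, a dense $G_\delta$ set of points have nearest points in any given nonempty zero set of a continuous polynomial of degree at most three. Degree three is optimal. For a strictly convex, 2-uniformly smooth norm on $\ell_2$, arbitrarily close to the usual one, we construct a quartic hypersurface of arbitrarily small curvature for which the points having a nearest point are nowhere dense. For the same norm we construct a real-analytic hypersurface of arbitrarily small curvature in which no outside point has a nearest point. Every infinite-dimensional $q$-uniformly smooth space contains such an analytic hypersurface after an arbitrarily small $q$-uniformly smooth renorming. On these analytic sets, the projection equations of Salahuddin and Verma can be unsolvable under all the hypotheses of their convergence theorem.

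**Keywords:** Nonconvex variational inequalities, uniformly $r$-prox-regular sets, $q$-uniformly smooth Banach spaces, metric projection, polynomials, Kadec–Klee property.

**AMS Mathematics Subject Classification:** 41A65, 46B20, 46G25, 49J40

## 1 Introduction

A projection method for a nonconvex variational inequality is defined only if its iterates have nearest points in the constraint set. In a Hilbert space, every point at distance less than $r$ from a uniformly $r$-prox-regular set has one [12]. Bernard, Thibault and Zlateva [2] developed prox-regularity in uniformly convex Banach spaces, and Ivanov [9] compared it with hypomonotonicity of the normal cone. Salahuddin and Verma [13] studied systems of regularized nonconvex variational inequalities in spaces that are only $q$-uniformly smooth, and used the Hilbert space existence theorem in that setting. This leads to the question whether regularity of the set can replace convexity assumptions on the norm.

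For arbitrary closed sets, Lau [11] and Konyagin [10] showed that generic existence of nearest points is equivalent to reflexivity together with the Kadec–Klee property. The latter property is unnecessary for weakly closed sets. Borwein and Fitzpatrick [3] showed that it is also unnecessary for complements of disjoint unions of open convex sets. They asked whether, in a reflexive space, nearest points are always dense in the boundary of a closed set, *see* [4, Question 1]. These results do not cover zero sets of polynomials, which generally belong to neither class.

In this paper we find the exact degree up to which Lau's theorem holds in all reflexive spaces. It holds for degree at most three (Theorem 4.2). For degree four, the points having a nearest point can be nowhere dense (Theorem 4.3). Moreover, quartics detect every failure of the Kadec–Klee property among strictly convex renormings of a Hilbert space (Corollary 4.4). For analytic hypersurfaces of arbitrarily small curvature, nearest points can disappear altogether (Theorem 4.5). Thus the question of [3] has a negative answer even for such sets, and neither analyticity nor a curvature bound makes the algorithm of [13] well defined (Corollary 4.6).

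Our category argument follows the method of [3, 6, 11]. The additional ingredient is that the increments of a cubic along a weakly null sequence are asymptotically additive. A finite-dimensional relative is the convexity of the set of local minimizers of a cubic [1]. The quartic examples use the classical double well of Bolza, and Corollary 4.4 is a polynomial form of Konyagin's example. For background on polynomials and analytic functions on Banach spaces, *see* [8].

## 2 Preliminaries

Let $\mathcal X$ be a real Banach space with closed unit ball $B$ and modulus of smoothness
$$\rho_{\mathcal X}(t)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le t\}.$$
For $1<q\le2$, the space is *$q$-uniformly smooth* if $\rho_{\mathcal X}(t)\le ct^q$ for some $c$. It is then reflexive and has a uniformly convex dual. By [14], 2-uniform smoothness is equivalent to the existence of $C$ such that
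$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+C\|y\|^2\qquad(x,y\in\mathcal X).\tag{2.1}$$
The norm has the *Kadec–Klee property* if $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$ imply $u_n\to u$.

**Definition 2.1.** For a nonempty closed set $\mathcal K$, put
$$d_{\mathcal K}(x)=\inf_{z\in\mathcal K}\|x-z\|,\qquad P_{\mathcal K}(x)=\{z\in\mathcal K:\|x-z\|=d_{\mathcal K}(x)\}.$$
The set is *almost proximinal* if $P_{\mathcal K}(x)\ne\emptyset$ on a dense $G_\delta$ subset of $\mathcal X$. A vector $\zeta$ is a *proximal normal* at $z$ if $z\in P_{\mathcal K}(z+\alpha\zeta)$ for some $\alpha>0$.

**Definition 2.2.** Let $\Phi\in C^1(\mathcal X)$, and suppose that $\mathcal M=\Phi^{-1}(0)$ is nonempty and $\Phi'\neq0$ on $\mathcal M$. We call $\mathcal M$ an *$r$-regular hypersurface* if
$$|\Phi'(x)(y-x)|\le\frac1{2r}\|\Phi'(x)\|\,\|y-x\|^2\qquad(x,y\in\mathcal M).\tag{2.2}$$

This is the curvature bound meant above. In a Hilbert space it says that $\mathcal M$ is uniformly $r$-prox-regular. If each of two norms is at most twice the other, an $8r$-regular hypersurface for one is $r$-regular for both.

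We shall repeatedly use the following observation. Let $\Phi$ be Lipschitz on bounded sets, let $\mathcal M=\Phi^{-1}(0)\neq\emptyset$, and take $x\notin\mathcal M$. With $\sigma=\operatorname{sign}\Phi(x)$, the function $\sigma\Phi$ is positive on the open ball with centre $x$ and radius $d_{\mathcal M}(x)$. Hence
$$\limsup_n\|y_n-x\|\le d_{\mathcal M}(x)\quad\Longrightarrow\quad\liminf_n\sigma\Phi(y_n)\ge0.\tag{2.3}$$

**Proposition 2.3.** [11] In a reflexive space with the Kadec–Klee property, every nonempty closed set is almost proximinal.

**Lemma 2.4.** [5] A Lipschitz function $g$ on a reflexive space is Fréchet subdifferentiable on a dense set. That is, for a dense set of $x$ there is $f\in\mathcal X^*$ with
$$\liminf_{v\to0}\frac{g(x+v)-g(x)-f(v)}{\|v\|}\ge0.$$

**Lemma 2.5.** [7] Let $(f_i)$ be a basic sequence in a uniformly convex space, with $0<\inf\|f_i\|\le\sup\|f_i\|<\infty$. There are $s>1$ and $C$ such that $\|\sum c_if_i\|\le C(\sum|c_i|^s)^{1/s}$ for all finite sums.

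## 3 Projection Equations and Equivalent Norms

In this section we recall the projection problem and prepare the norms and functions used in the examples.

Given mappings $g_i,h_i:\mathcal X\to\mathcal X$ and $Q_i:\mathcal X\times\mathcal X\to\mathcal X$, set-valued mappings $T_i$, and constants $\eta_i>0$, the algorithm of [13] seeks a solution of
$$h_i(x_i)\in P_{\mathcal K}\big[g_i(x_{i+1})-\eta_iQ_i(x_{i+1},u_i)\big],\qquad u_i\in T_i(x_{i+1},x_i),\tag{3.1}$$
where $i=1,\dots,N$ and $x_{N+1}=x_1$. If the $h_i$ are onto and each expression in brackets is a constant $b$, then (3.1) is solvable exactly when $P_{\mathcal K}(b)\ne\emptyset$.

**Lemma 3.1.** Let $\mathcal X$ be $q$-uniformly smooth, let $0<\varepsilon\le1$, and let $D\subseteq\varepsilon B$ be nonempty, closed, convex and symmetric. Then $B+D$ is the closed unit ball of a $q$-uniformly smooth norm $\nu$, and $\nu\le\|\cdot\|\le(1+\varepsilon)\nu$.

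*Proof.* The set $B+D$ is weakly compact and lies between $B$ and $(1+\varepsilon)B$, so only smoothness needs proof.

Let $\nu(x)=1$ and write $x=b+d$ with $b\in B$, $d\in D$. Choose $f\in\mathcal X^*$ with $f(x)=1=\sup_{B+D}f$. Then $f(b)=\|f\|$, so $\|b\|=1$ and $\|b-w\|\ge1$ for $w\in\ker f$. It follows that $\|b+w\|\le1+2\rho_{\mathcal X}(\|w\|)$, and therefore
$$\nu(x+w)\le1+2\rho_{\mathcal X}(\|w\|)\qquad(w\in\ker f).$$
If $\nu(y)\le t\le\frac12$, write $y=\alpha x+w$ with $\alpha=f(y)$. Then $|\alpha|\le t$, $w\in\ker f$ and $\|w\|\le4t$. Thus
$$\nu(x\pm y)\le(1\pm\alpha)\big(1+2\rho_{\mathcal X}(8t)\big).$$
Averaging gives $\rho_\nu(t)\le2\rho_{\mathcal X}(8t)$. For $t>\frac12$ use $\rho_\nu(t)\le t$. □

Represent $\ell_2$ as the Hilbert sum $\mathcal H=\mathbb R\oplus\ell_2\oplus\ell_2\oplus\cdots$, with norm $|\cdot|$. Write $x=(x_0,x_1,x_2,\dots)$, where $x_k=(x_{k,n})_{n\ge1}$ for $k\ge1$. The unit vectors of $\mathcal H$ are $e_0$ and $e_{k,n}$, and those of a single block are $e_n$. Let $x^{[k]}$ denote $x$ with its $k$-th block replaced by zero.

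Fix $0<\varepsilon\le1$ and put $a_k=\varepsilon2^{-k}$. Let $\nu$ be the norm of Lemma 3.1 for
$$D=\{x\in\mathcal H:\ x_0=0,\ |x_k|\le a_k\text{ for all }k\ge1\}.$$
Define
$$\|x\|_\varepsilon^2=\nu(x)^2+\varepsilon^2\Big(x_0^2+\sum_{k,n\geq1}2^{-n}x_{k,n}^2\Big).\tag{3.2}$$
Then $(1+\varepsilon)^{-1}|x|\le\|x\|_\varepsilon\le(1+\varepsilon)|x|$ and $\nu(x)\ge\|x\|_\varepsilon/4$. The norm (3.2) is strictly convex because the added quadratic form is positive definite. It is 2-uniformly smooth because both summands satisfy (2.1).

**Lemma 3.2.** Let $F_k:\ell_2\to[0,\infty)$ be such that
$$\Phi(x)=x_0+\sum_{k\ge1}(-1)^kF_k(x_k)\tag{3.3}$$
converges and is Lipschitz on bounded subsets of $(\mathcal H,\|\cdot\|_\varepsilon)$. Put $\mathcal M=\Phi^{-1}(0)$. Suppose that $x$, $k$ and $t$ satisfy
$$(-1)^k\Phi(x)>0,\qquad0\le t\le\tfrac14a_kd_{\mathcal M}(x),\qquad F_k(x_k)>0=\lim_nF_k(x_k+te_n).$$
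Then $P_{\mathcal M}(x)=\emptyset$.

*Proof.* Suppose that $z\in P_{\mathcal M}(x)$. Put $v=z-x$ and $\sigma=(-1)^k$. Write $v=\nu(v)(b+d)$ with $|b|\le1$ and $d\in D$. Since $t\le a_k\nu(v)$, the vector $d^{[k]}+te_{k,n}/\nu(v)$ belongs to $D$. Also $|b^{[k]}|\le1$, so $\nu(v^{[k]}+te_{k,n})\le\nu(v)$. Hence $y_n=x+v^{[k]}+te_{k,n}$ satisfies
$$\limsup_n\|y_n-x\|_\varepsilon^2\le d_{\mathcal M}(x)^2-\varepsilon^2\sum_m2^{-m}v_{k,m}^2.\tag{3.4}$$
The points $y_n$ and $z$ differ only in block $k$, so
$$\sigma\Phi(y_n)=F_k(x_k+te_n)-F_k(z_k)\longrightarrow-F_k(z_k)\le0.$$

If $v_k=0$, this limit is $-F_k(x_k)<0$, contrary to (2.3). If $v_k\ne0$, then (3.4) gives $\limsup\|y_n-x\|_\varepsilon<d_{\mathcal M}(x)$. For small $\tau>0$, the sequence $y_n-\sigma\tau e_0$ then contradicts (2.3). □

For an even integer $p\ge2$, define
$$F(y)=\prod_{n\ge1}\big(1-(1-2^{-n})\sin^py_n\big),\qquad y\in\ell_p.\tag{3.5}$$
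All factors lie in $(0,1]$, and $\sum\sin^py_n<\infty$. Therefore
$$0<F(y)\le2^{-n}+1-\sin^py_n\qquad\text{for every }n.\tag{3.6}$$

**Lemma 3.3.** Let $S_k:\mathcal X\to\ell_p$ be bounded linear operators and let $\eta>0$. There are $\delta_k>0$ such that
$$\varphi(x)=\sum_{k\ge1}(-1)^k\delta_kF(S_kx)$$
extends holomorphically to $\mathcal X+i\mathcal X$ and satisfies
$$\|\varphi'(x)\|\le\eta,\qquad|\varphi''(x)(h,h)|\le2\eta\|h\|^2\qquad(x,h\in\mathcal X).$$

*Proof.* Choose $C_p$ with $(s+t)^p\le2s^p+C_pt^p$ for $s,t\ge0$. For real $u,v$ with $|v|\le R$, write $\sin(u+iv)=a+\zeta$, where $a=\sin u$ and $|\zeta|\le e^R|v|$. Then
$$|(a+\zeta)^p-a^p|\le(|a|+|\zeta|)^p-a^p\le a^p+C_p|\zeta|^p.$$
For $0\le c\le1$ it follows that
$$|1-c\sin^p(u+iv)|\le1-ca^p+c\,(a^p+C_p|\zeta|^p)\le1+C_pe^{pR}|v|^p.$$
The partial products of (3.5) are thus bounded by $\exp(C_pe^{pR}R^p)$ on the tube $\|\operatorname{Im}y\|_p\le R$ in complex $\ell_p$. They converge pointwise. Their limit is therefore holomorphic and bounded on every such tube.

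Choose $\delta_k$ so that $\delta_k|F(S_kx+iS_ky)|\le\eta2^{-k}$ for all $x$ and all $\|y\|\le k$. The series for $\varphi$ converges uniformly on every tube, and its sum is bounded by $\eta$ when $\|y\|\le1$. Now apply Cauchy's estimates to $\zeta\mapsto\varphi(x+\zeta h)$ on the unit disc, with $\|h\|=1$. □

## 4 Main results

**Lemma 4.1.** Let $g$ be a Lipschitz function on a reflexive space $\mathcal X$. There is a dense $G_\delta$ set $\Omega$ such that, for $x\in\Omega$, no weakly null sequence $(w_n)$ and constants $c,h_0>0$ satisfy
$$\limsup_ng(x+hw_n)\le g(x)-ch\qquad\text{for all }h\in(0,h_0).\tag{4.1}$$

*Proof.* Let $U_j$ consist of the points $x$ for which some $\delta\in(0,1/j)$ and $f\in\mathcal X^*$ satisfy
$$\inf_{\|v\|\le\delta}\big(g(x+v)-g(x)-f(v)\big)>-\delta/j.$$
This set is open because $g$ is Lipschitz, and it is dense by Lemma 2.4. Put $\Omega=\bigcap_jU_j$.

Let $x\in\Omega$, $w_n\rightharpoonup0$ and $\|w_n\|\le R$, where $R>0$. For each $j$, the choice $h=\delta/R<1/(jR)$ gives
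$$\liminf_ng(x+hw_n)\ge g(x)-hR/j.$$
For large $j$ this contradicts (4.1). □

**Theorem 4.2.** Let $\mathcal X$ be a real reflexive Banach space and let $\Phi:\mathcal X\to\mathbb R$ be a continuous polynomial of degree at most three. Each of the sets $\{\Phi=0\}$ and $\{\Phi\le0\}$, if nonempty, is almost proximinal. More precisely, for all $x$ in a dense $G_\delta$ set, the limit of every weakly convergent minimizing sequence for $x$ is a nearest point.

*Proof.* Minimizing sequences have weakly convergent subsequences, so it suffices to prove the last assertion. A point with $\Phi(x)>0$ has the same distance to the two sets and the same nearest points in them. The result for $\{\Phi=0\}$ therefore follows from the results for $\{\Phi\le0\}$ and $\{-\Phi\le0\}$.

Let $\mathcal K=\{\Phi\le0\}$, and take $\Omega$ from Lemma 4.1 with $g=d_{\mathcal K}$. The assertion is trivial for $x\in\mathcal K$. Let $x\in\Omega\setminus\mathcal K$ and $d=d_{\mathcal K}(x)$, and suppose that
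$$z_n\in\mathcal K,\qquad\|z_n-x\|\to d,\qquad z_n\rightharpoonup z.$$
Then $\|z-x\|\le d$. By (2.3), $\Phi(z_n)\to0$ and $\gamma:=\Phi(z)\ge0$. We must prove that $\gamma=0$. Assume that $\gamma>0$.

Put $w_n=z_n-z$ and expand
$$\Phi(z+v)=\gamma+\ell(v)+A(v,v)+T(v,v,v),$$
where $\ell\in\mathcal X^*$ and $A,T$ are continuous symmetric multilinear forms. Passing to a subsequence, assume that
$$A(w_n,w_n)\to\alpha,\qquad T(w_n,w_n,w_n)\to\beta,\qquad T(\cdot,w_n,w_n)\rightharpoonup f\ \text{ in }\mathcal X^*.$$
For fixed $n$, both $A(w_n,w_m)$ and $T(w_n,w_n,w_m)$ tend to zero as $m\to\infty$. The remaining mixed term $T(w_n,w_m,w_m)$ tends to $f(w_n)$, which tends to zero as $n\to\infty$. With $\psi(s)=\alpha s^2+\beta s^3$, we obtain
$$\lim_n\lim_m\Phi(z+sw_n+tw_m)=\gamma+\psi(s)+\psi(t)\qquad(s,t\in\mathbb R).\tag{4.2}$$

We claim that some $s\in\{\frac12,1\}$ satisfies
$$\gamma+\psi(s)+\psi(1-s)=0,\qquad\psi'(s)<0.\tag{4.3}$$
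By (2.3), $\gamma+\psi\ge0$ on $[0,1]$, and equality holds at $1$. Hence $\psi'(1)\le0$. If $\psi'(1)<0$, take $s=1$. Otherwise $\alpha+\beta=-\gamma$ and $2\alpha+3\beta=0$, so
$$\psi(s)=-\gamma(3s^2-2s^3).$$
Then $\psi(\frac12)=-\gamma/2$ and $\psi'(\frac12)=-3\gamma/2$, and we take $s=\frac12$. This proves the claim.

By (4.3), there are $c>0$ and $h_0\in(0,1)$ such that
$$\gamma+\psi(s+h)+\psi(1-s)<-ch\qquad(0<h<h_0).$$
The points
$$v_{n,m}(h)=sz_n+(1-s)z_m+hw_n,\qquad0<h<1,$$
form a bounded set. Let $L>0$ be a Lipschitz constant of $\Phi$ on its 1-neighbourhood, and decrease $h_0$ so that $ch_0/L<\min\{1,d\}$.

Fix $h\in(0,h_0)$. By (4.2), for every large $n$ there is $m\ge n$ with $\Phi(v_{n,m}(h))<-ch$. The ball of radius $ch/L$ about this point lies in $\mathcal K$. Moreover,
$$\|v_{n,m}(h)-(x+hw_n)\|\le s\|z_n-x\|+(1-s)\|z_m-x\|\longrightarrow d.$$
Consequently
$$\limsup_nd_{\mathcal K}(x+hw_n)\le d-ch/L\qquad(0<h<h_0),$$
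contrary to $x\in\Omega$. Thus $\gamma=0$ and $z\in P_{\mathcal K}(x)$. □

In degree four, a term in $s^2t^2$ can survive in (4.2). The conclusion can then be reversed.

**Theorem 4.3.** Let $0<\varepsilon\le1$ and $r>0$, and give $\mathcal H$ the strictly convex, 2-uniformly smooth norm (3.2). For all sufficiently small $\delta>0$, the quartic hypersurface
$$\mathcal M=\Big\{x:\ x_0+\delta\sum_{k\ge1}(-1)^k\big(|x_k|^2-16^{-k}\big)^2=0\Big\}$$
is $r$-regular for both $|\cdot|$ and $\|\cdot\|_\varepsilon$, and $P_{\mathcal M}(x)=\emptyset$ on an open dense subset of $(\mathcal H,\|\cdot\|_\varepsilon)$.

*Proof.* Put $s_k=4^{-k}$ and $W_k(y)=(|y|^2-s_k^2)^2$. The defining function $\Phi$ is a continuous polynomial of degree four. It has the form (3.3) with $F_k=\delta W_k$. Consider the open set
$$O=\bigcup_{k\ge1}\big\{x:\ (-1)^k\Phi(x)>0,\ \ |x_k|<s_k,\ \ 4s_k<a_kd_{\mathcal M}(x)\big\}.$$
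If $x$ belongs to the $k$-th set, take $t=(s_k^2-|x_k|^2)^{1/2}$. Then $W_k(x_k)>0$ and $W_k(x_k+te_n)\to0$. Lemma 3.2 gives $P_{\mathcal M}(x)=\emptyset$.

Now let $x\notin\mathcal M$. Since $x^{[k]}\to x$ and $s_k/a_k\to0$, we have $x^{[k]}\in O$ for all large $k$ with $(-1)^k\Phi(x)>0$. The graph $\mathcal M$ has empty interior, so $O$ is dense.

As $r$ is arbitrary, it remains only to verify (2.2) for the Hilbert norm. Let $x,x+h\in\mathcal M$. We may assume that $|h|\le2r$, since otherwise (2.2) is trivial. Put $\omega(t)=10t^2+2+8r^2$. The remainder
$$W_k(x_k+h_k)-W_k(x_k)-W_k'(x_k)h_k=2(|x_k|^2-s_k^2)|h_k|^2+\big(2\langle x_k,h_k\rangle+|h_k|^2\big)^2$$
has absolute value at most $\omega(|x_k|)|h_k|^2$.

Choose $R\ge2$ with $2r\omega(t)\le t^3$ for $t\ge R$, and let $\delta\le1/(2r\omega(R))$. Since $|W_k'(y)|\ge|y|^3$ for $|y|\ge2$, we have
$$2r\delta\,\omega(|x_k|)\le\max\{1,\delta|W_k'(x_k)|\}\le|\Phi'(x)|$$
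for every $k$. Summing the remainders gives $|\Phi'(x)h|\le|\Phi'(x)|\,|h|^2/(2r)$. □

**Corollary 4.4.** Give a real Hilbert space an equivalent strictly convex norm $\|\cdot\|$, and let $m\ge1$. All nonempty zero sets of continuous polynomials of degree at most $m$ are almost proximinal if and only if $m\le3$ or the norm has the Kadec–Klee property.

*Proof.* Sufficiency follows from Theorem 4.2 and Proposition 2.3.

Suppose that $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|=1$, but $u_n\not\to u$. Choose $f$ with $\|f\|=f(u)=1$, put $Sx=x-f(x)u$, and let $|\cdot|$ be the Hilbert norm. Then $Su_n\rightharpoonup0$, and along a subsequence $|Su_n|\to3s>0$. Define
$$\Phi(x)=f(x)-1-(|Sx|^2-s^2)^2,\qquad\mathcal M=\Phi^{-1}(0).$$
Take $x$ in the open neighbourhood $\{f<\frac12,\ |S\cdot|<s\}$ of zero, and put $\lambda=1-f(x)$. Since $f\ge1$ on $\mathcal M$, we have $d_{\mathcal M}(x)\ge\lambda$.

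Choose $\theta\in(0,1)$ with $|Sx|^2+(3s\lambda\theta)^2=s^2$. The points $y_n=x+\lambda((1-\theta)u+\theta u_n)$ satisfy $\Phi(y_n)\to0$ and $\limsup\|y_n-x\|\le\lambda$. Since $y_n-\Phi(y_n)u\in\mathcal M$, we obtain $d_{\mathcal M}(x)=\lambda$.

A nearest point $z$ would satisfy $f(z-x)\ge\lambda=\|z-x\|$. Strict convexity would force $z=x+\lambda u$, but $\Phi(x+\lambda u)<0$. Hence no point of this neighbourhood has a nearest point. □

**Theorem 4.5.** Let $0<\varepsilon\le1$ and $r>0$.

(a) The space $(\mathcal H,\|\cdot\|_\varepsilon)$ contains a closed real-analytic hypersurface $\mathcal M$ with $P_{\mathcal M}(x)=\emptyset$ for every $x\notin\mathcal M$.

(b) Every infinite-dimensional $q$-uniformly smooth space $\mathcal X$ has a $q$-uniformly smooth norm $\nu$, with $\nu\le\|\cdot\|\le(1+\varepsilon)\nu$, for which such a hypersurface exists.

In both cases $\mathcal M$ is the graph of a real-analytic function over a closed hyperplane, and it is $r$-regular for both the original and the new norm.

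*Proof.* (a) Apply Lemma 3.3 to $(\mathcal H,|\cdot|)$ with $p=2$, $S_kx=4^kx_k$ and $\eta=1/(16r)$. Put $\Phi(x)=x_0+\varphi(x)$ and $\mathcal M=\Phi^{-1}(0)$. Since $\Phi(x+te_0)=\Phi(x)+t$, the set $\mathcal M$ is a graph and $|\Phi'|\ge1$. Taylor's formula gives
$$|\Phi'(x)(y-x)|\le\eta|y-x|^2\qquad(x,y\in\mathcal M).$$
Thus $\mathcal M$ is $8r$-regular for the original norm, and hence $r$-regular for both.

Given $x\notin\mathcal M$, choose $k$ with $(-1)^k\Phi(x)>0$ so large that $t=\frac\pi24^{-k}\le\frac14a_kd_{\mathcal M}(x)$. By (3.6), $F(4^kx_k)>0$ and $F(4^k(x_k+te_n))\to0$. Lemma 3.2 gives $P_{\mathcal M}(x)=\emptyset$.

(b) Take a normalized basic sequence $(e_i)$ in $\mathcal X$, and extend its coefficient functionals to a bounded sequence $(g_i)$ in $\mathcal X^*$. Along a subsequence $g_i\rightharpoonup g$, and $g$ vanishes on every $e_j$. The functionals $f_i=g_i-g$ are weakly null, biorthogonal to $(e_i)$, and of norm at least one. By the Bessaga–Pełczyński selection principle, we may assume that they form a basic sequence. Lemma 2.5 and duality then give an even integer $p$ such that $x\mapsto(f_i(x))_i$ is bounded from $\mathcal X$ into $\ell_p$.

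Relabel the system as $(e_0,f_0)$ and $(e_{k,n},f_{k,n})$ with $k,n\ge1$. Let $\mathcal X_k$ be the closed span of $(e_{k,n})_n$. With $a_k=\varepsilon2^{-k}$, put
$$D=\Big\{\sum_{k\ge1}a_ku_k:\ u_k\in\mathcal X_k\cap B\Big\}.$$
This is a convex symmetric subset of $\varepsilon B$. It is weakly compact, being a continuous image of a product of weakly compact balls. Let $\nu$ be the norm of Lemma 3.1.

Apply Lemma 3.3 with $S_kx=4^k(f_{k,n}(x))_n$ and $\eta=1/(16r)$, and put $\Phi=f_0+\varphi$. Exactly as in (a), $\mathcal M=\Phi^{-1}(0)$ is an analytic graph that is $r$-regular for both norms.

Suppose that $z\in\mathcal M$ is $\nu$-nearest to some $x\notin\mathcal M$. With $d=\nu(z-x)$, write
$$z=x+d\Big(b+\sum_ja_ju_j\Big),\qquad b\in B,\quad u_j\in\mathcal X_j\cap B.$$
Choose $k$ with $(-1)^k\Phi(x)>0$ and $\lambda:=\frac\pi24^{-k}/(da_k)\le1$. Replacing $u_k$ by $(1-\lambda)u_k+\lambda e_{k,n}$ shows that
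$$y_n=z+\lambda da_k(e_{k,n}-u_k)$$
satisfies $\nu(y_n-x)\le d$. The maps $f_0$ and $S_j$, $j\ne k$, vanish on $\mathcal X_k$. The $n$-th coordinate of $S_ky_n$ is
$$\tfrac\pi2+4^kf_{k,n}(z-\lambda da_ku_k)\longrightarrow\tfrac\pi2.$$
By (3.6),
$$(-1)^k\Phi(y_n)=\delta_k\big(F(S_ky_n)-F(S_kz)\big)\longrightarrow-\delta_kF(S_kz)<0.$$
This contradicts (2.3). □

**Corollary 4.6.** Let $\mathcal K$ be a hypersurface from Theorem 4.5, in the corresponding renormed space, and let $b\notin\mathcal K$, however close to $\mathcal K$. For every $N$ there are affine data satisfying the hypotheses of [13, Theorem 4.4] for which (3.1) reduces to $h_i(x_i)\in P_{\mathcal K}(b)$. This system has no solution, and [13, Algorithm 4.3] can become undefined after one step.

*Proof.* The set $\mathcal K$ has no nonzero proximal normals. It therefore satisfies [13, Definition 2.4] for every radius, in addition to the nonvacuous condition (2.2). Take
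$$h_i=\lambda I,\qquad g_i=\mu I,\qquad Q_i(x,u)=\mu x-b,\qquad T_i\equiv\{0\},\qquad\eta_i=1,$$
with $\lambda,\mu>0$. In the notation of [13], the accretivity and Lipschitz constants are $\beta_i=\sigma_i=\lambda$, $\mu_i=\zeta_i=\mu$ and $\kappa_i=1$, while $\varrho_i,\xi_i>0$ are arbitrary. Condition (4.11) of [13] becomes
$$\mu(1-q+c_q)^{1/q}+\varrho_i\xi_i<\Big(1-\frac{r'}r\Big)\Big(1-(1-q\lambda+c_q\lambda^q)^{1/q}\Big),$$
where $0<r'<r$ and $c_q$ is the smoothness constant used there. The right side is positive for small $\lambda$. The inequality then holds for small $\mu$ and $\varrho_i\xi_i$.

For these data $g_i(x)-\eta_iQ_i(x,u)=b$, and $P_{\mathcal K}(b)=\emptyset$. If the algorithm starts on $\mathcal K$, with step and relaxation parameters equal to one and zero errors, the next point to be projected is $b$. □

**Remark 4.7.** Reflexivity is necessary in Theorem 4.2, already for hyperplanes, by James's theorem. The dense $G_\delta$ set cannot be replaced by the whole space: the quadric $\sum(1-2^{-n})x_n^2=1$ in $\ell_2$ has no point nearest to the origin. We do not know whether the hypersurface in Theorem 4.5 can be the zero set of a polynomial. By Theorem 4.2, its degree would have to be at least four.
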